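# Wasserstein Minimax Regret for Multimodal Logistic Regression: Sharp Dimension-Free Rates and a Transition at Four Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust minimax regret optimization (WDRO-MRO) seeks a predictor that is nearly optimal under every distribution in a modality-weighted Wasserstein ball. We determine its best dimension-free statistical guarantee for affine models with cross-entropy loss on $m+1$ classes. The radius and $m$ are fixed. Labels are not transported, and their probabilities are bounded below. The predictors are Lipschitz, bounded on the data, and have Gaussian complexity $O(N^{-1/2})$.

When the ground metric is a weighted **sum of modality norms**, the minimax excess worst-case regret from $N$ samples is
$$\Theta\big(N^{-\min\{1/2,\;2/(2m-1)\}}\big)$$
at every finite Wasserstein order. The root-$N$ rate therefore holds for two and three classes and fails from four classes on. The lower bound applies to every learner that outputs a member of the model class. It uses a convex class in dimension $O(N)$ that has only one parameter on the support of the data.

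For the **power-sum cost** $\sum_k\alpha_k\|x_k-x_k'\|_p^p$ with $1<p<\infty$, the rate is $\Theta(N^{-1/2})$ for every fixed number of classes. Empirical WDRO-MRO attains both rates without logarithmic factors.

## 1 Introduction

Distributionally robust optimization (DRO) controls the largest risk over an ambiguity set. Minimax regret controls the largest gap to the best predictor for each distribution in that set (Agarwal & Zhang, 2022; Cho & Yang, 2024; Fiechtner & Blanchet, 2025). Anonymous (n.d.), called the *source paper* below, combines regret with a transport cost that weights each modality separately.

The source paper states two guarantees for the excess worst-case regret around the population distribution. Its Lemma 3.3 asserts a rate of $N^{-1/2}$ when the Rademacher complexity has that order. Its Lemma 3.4 asks for about $\epsilon^{-\max\{2,d/p\}}$ samples, where $d$ is the total dimension of the modalities. General bounds for Wasserstein DRO avoid this exponential dependence (Lee & Raginsky, 2018; Birrell & Shen, 2026). However, they use sup-norm entropy, which still grows with $d$ for affine classes.

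How much of the dependence on $d$ can be removed? The answer turns on the number of classes. Regret compares two predictors, so a perturbation acts on $2m$ logits. The transport geometry enters through a convex body in $\mathbb R^{2m}$, the image of the unit perturbation ball. With additive modality metrics, this body can be any symmetric polytope. Symmetric convex bodies in $\mathbb R^{2m}$ have entropy exponent $(2m-1)/2$, which exceeds the critical value $2$ exactly when $m\ge3$. We show that this obstruction affects every learner confined to the class, and that nothing worse occurs.

**Table 1:** Dimension-free minimax rates under Assumptions 2.1–2.2, with Gaussian complexity at most $N^{-1/2}$.

| Transport cost | Classes | Excess regret | Samples for accuracy $\epsilon$ |
|---|---|---|---|
| $(\sum_k\alpha_k\Vert x_k-x_k'\Vert_{(k)})^p$, $1\le p<\infty$ | 2 or 3 | $N^{-1/2}$ | $\epsilon^{-2}$ |
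| same | $m+1\ge4$ | $N^{-2/(2m-1)}$ | $\epsilon^{-(m-1/2)}$ |
| $\sum_k\alpha_k\Vert x_k-x_k'\Vert_p^p$, $1<p<\infty$ | any fixed number | $N^{-1/2}$ | $\epsilon^{-2}$ |

Under these assumptions, the contributions are:

- **Upper bound.** For every transport norm, empirical WDRO-MRO has a guarantee independent of the number and dimensions of the modalities.
- **Lower bound.** For additive metrics, no learner with output in the class improves on this guarantee in the worst case.
- **Separation.** At Wasserstein order one and with at least four classes, minimizing worst-case regret requires polynomially more samples than minimizing worst-case risk.

## 2 Problem Formulation and Preliminaries

Features are $x=(x_1,\dots,x_K)\in\mathbb R^d$ and labels lie in $\mathcal Y=\{0,\dots,m\}$. Logits lie in $E=\{v\in\mathbb R^{m+1}:\sum_yv_y=0\}$, which we identify isometrically with $\mathbb R^m$. We write $|\cdot|$ for the Euclidean norm and $\mathbb B$ for its unit ball. The loss is
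$$\ell_y(v)=\log\sum_je^{v_j}-v_y .$$
On $E$ it satisfies
$$\ell_y\ge0,\quad|\nabla\ell_y|\le\sqrt2,\quad0\prec\nabla^2\ell_y\preceq \mathrm{Id},\quad0\le\ell_y(v)-(\max_jv_j-v_y)\le\log(m+1).\tag{1}$$

Fix an order $p\in[1,\infty)$ and a radius $\rho>0$. Positive constants $c,C,N_0$ depend only on $(m,p,\rho)$ and may change between occurrences.

**Definition 2.1 (Ambiguity Set).** Given a norm $\|\cdot\|$ on $\mathbb R^d$, the set $\mathcal U_\rho(P)$ consists of the laws of $(X',Y)$ with $(X,Y)\sim P$ and $\mathbb E\|X'-X\|^p\le\rho^p$. For weights $\alpha_k>0$ and modality norms $\|\cdot\|_{(k)}$, the *additive* and *power-sum* norms are
$$\|x\|=\sum_k\alpha_k\|x_k\|_{(k)}\qquad\text{and}\qquad\|x\|=\Big(\sum_k\alpha_k\|x_k\|_p^p\Big)^{1/p}.$$
They correspond to Definition 2.1 and Section 3.2.1 of the source paper.

**Definition 2.2 (Excess Worst-Case Regret).** With $R_Q(f)=\mathbb E_Q\,\ell_Y(f(X))$, set
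$$\phi_P(f)=\sup_{Q\in\mathcal U_\rho(P)}\Big[R_Q(f)-\inf_{f'\in\mathcal F}R_Q(f')\Big],\qquad\mathcal E_P(f)=\phi_P(f)-\min_{\mathcal F}\phi_P .$$
The WDRO-MRO estimator $\hat f_N$ minimizes $\phi_{\hat P_N}$ over $\mathcal F$, where $\hat P_N$ is the empirical law of $N$ independent samples from $P$.

**Assumption 2.1 (Model).** The set $\mathcal X\subset\mathbb R^d$ is compact. The class $\mathcal F$ is a compact convex set of affine maps $\mathbb R^d\to E$. Every $f\in\mathcal F$ satisfies $|f|\le1$ on $\mathcal X$ and $|f(x)-f(x')|\le\|x-x'\|$ on $\mathbb R^d$.

**Assumption 2.2 (Data).** The law $P$ is supported on $\mathcal X\times\mathcal Y$ and gives each label probability at least $1/(2m+2)$.

Shifted distributions may leave $\mathcal X$. Complexity is measured only on $\mathcal X$:
$$\mathcal G_N=\sup_{x^1,\dots,x^N\in\mathcal X}\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_i\langle g_i,f(x^i)\rangle,$$
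where the $g_i$ are independent standard Gaussian vectors in $E$.

**Proposition 2.1 (Strong Duality; Zhang, Yang & Gao, 2025).** *If $\mu$ has compact support and $g(x,y)$ is Lipschitz in $x$, then*
$$\sup_{Q\in\mathcal U_\rho(\mu)}\mathbb E_Qg=\inf_{\lambda>0}\Big\{\lambda\rho^p+\mathbb E_\mu\sup_u\big[g(X+u,Y)-\lambda\|u\|^p\big]\Big\}.$$

We apply this to the difference of the losses of two fixed predictors. None of the source paper's own results is used.

## 3 Theoretical Analysis

Section 3.1 gives two geometric lemmas, one for each direction of the bound. Section 3.2 states the statistical results. The proofs are in Appendices B and C.

### 3.1 Basic Geometric Properties

Put $n=2m$, $I=[-1,1]^n\subset E^2$, and $h_y(v,v')=\ell_y(v)-\ell_y(v')$. For $V=(f,f')\in\mathcal F^2$, let $B\subset\sqrt2\,\mathbb B$ be the image of the unit transport ball under the linear part of $V$. Its gauge $\|\cdot\|_B$ is infinite outside the span of $B$. Define the *envelope*
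$$\psi_{B,\lambda}(y,a)=\sup_{w\in E^2}\big\{h_y(a+w)-\lambda\|w\|_B^p\big\}.$$

By (1), $h_y$ is $2$-Lipschitz and $h_y+|\cdot|^2/2$ is convex. Every finite envelope inherits both properties.

Fix a constant $R\ge2\sqrt n$, to be chosen in Appendix C.1. Let $\Psi_\tau$ be the set of envelopes with $V\in\mathcal F^2$ and $\lambda\ge\tau$ that satisfy $|\psi|\le R$ on $\mathcal Y\times I$. We restrict them to that set.

**Lemma 3.1 (Entropy of Regret Envelopes).** *Under Assumption 2.1, for $\epsilon,\tau\in(0,1]$,*
$$\log\mathcal N(\epsilon,\Psi_\tau,\|\cdot\|_\infty)\le C\big(\epsilon^{-s}+\log(1/\tau)\big),$$
*where $s=m-\tfrac12$ for an arbitrary norm. For the power-sum norm with $p>1$, one may take $s=2n/(n+1)<2$.*

The second lemma finds a region in which each data point has a unique, stable, most damaging displacement. Let $u_y\in E$ be the normalized projection of the $y$-th coordinate vector of $\mathbb R^{m+1}$. Put $r_0=\rho/4$ and $\chi(a)=\min\{a,a^2\}$. For $\omega=(v,\xi)\in E^2$, $z=(z^1,z^2)\in E^2$ and a parameter $\eta$, define
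$$H_y(\omega,z,t)=\ell_y(v+\eta z^1)-\ell_y\big(v+\eta z^1+t(\xi+z^2)\big).$$

**Lemma 3.2 (Stable Worst-Case Displacements).** *There are $\eta\in(0,1]$, $\lambda,c_0>0$, an open ball $U\subset\frac12\mathbb B$ centered at $0\in E^2$, and diffeomorphisms $z_y$ from $U$ onto open subsets of $E^2$, all depending only on $(m,p,\rho)$, with the following properties for $\omega\in U$ and $y\in\mathcal Y$.*

*(a) $|z_y(\omega)-(0,r_0u_y)|\le r_0/10$ and $z_y^1(\omega)\ne0$.*

*(b) For all $z\in E^2$, $r\ge|z|$ and $t\in[0,1]$,*
$$H_y(\omega,z,t)-\lambda r^p\le H_y(\omega,z_y(\omega),1)-\lambda|z_y(\omega)|^p-c_0\big[\chi(|z-z_y(\omega)|)+(r-|z|)+(1-t)\big].$$

### 3.2 Statistical Properties

Write $\nu_m=\min\{1/2,\,2/(2m-1)\}$.

**Theorem 3.1 (Dimension-Free Guarantee).** *Under Assumptions 2.1–2.2, for every transport norm,*
$$\mathbb E\,\mathcal E_P(\hat f_N)\le2\,\mathbb E\sup_{\mathcal F}|\phi_P-\phi_{\hat P_N}|\le C(\mathcal G_N+N^{-\nu_m}).$$
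*For the power-sum norm with $p>1$, the exponent $\nu_m$ may be replaced by $1/2$.*

**Theorem 3.2 (Lower Bound from Four Classes On).** *Let $m\ge3$ and $N\ge N_0$. There is a model satisfying Assumption 2.1, with a weighted $\ell_1$ norm, $d=16N+4m$ and $\mathcal G_N\le N^{-1/2}$, such that:*

*(i) the restriction of $\mathcal F$ to $\mathcal X$ is a line segment;*

*(ii) for every randomized learner $\tilde f$ that maps $N$ samples to $\mathcal F$, some law $P$ on $\mathcal X\times\mathcal Y$ with uniform labels has*
$$\mathbb E\,\mathcal E_P(\tilde f)\ge cN^{-2/(2m-1)}.$$

The construction uses modalities that vanish on the data but can be activated by a shift. Each data point is most vulnerable to its own modality. On the sphere $S^{2m-1}$, one can separate $N$ such directions by $\delta\asymp N^{-1/(2m-1)}$. Their coefficients can then vary independently by order $\delta^2$ without changing the adversary's preferences. The learner must decide which modalities to protect, and the sample leaves half of these decisions undetermined.

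**Remark 3.1 (Scope).** Theorem 3.2 remains true if shifts are confined to a norm ball of constant radius, on which the loss is bounded. For vector-valued affine models, the constant in the source paper's root-$N$ claim therefore cannot be controlled by nominal complexity, loss bounds and Lipschitz constants alone. Since our dimension grows with $N$, a root-$N$ bound with a dimension-dependent constant is not contradicted.

Define
$$\mathfrak M_N=\sup_{(d,\|\cdot\|,\mathcal X,\mathcal F)}\ \inf_{\tilde f}\ \sup_P\ \mathbb E\,\mathcal E_P(\tilde f).$$
Here the models satisfy Assumption 2.1 and $\mathcal G_N\le N^{-1/2}$, the learners take values in $\mathcal F$, and $P$ satisfies Assumption 2.2.

**Theorem 3.3 (Minimax Rates).** *Let $N\ge N_0$. Over additive norms, and also over all norms, $\mathfrak M_N\asymp N^{-\nu_m}$. Over power-sum norms with $1<p<\infty$, $\mathfrak M_N\asymp N^{-1/2}$.*

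## 4 Applications

**Corollary 4.1 (Weighted Late Fusion).** *Let $\sum_k\alpha_k=1$ and $\mathcal X=\{x:\max_k|x_k|\le1\}$. Let $\mathcal F$ consist of the maps $\sum_k\alpha_kF_kx_k$ in which each $F_k$ has Frobenius norm at most one. Under Assumption 2.2, the expected excess regret of WDRO-MRO is at most $CN^{-\nu_m}$ for the cost $\sum_k\alpha_k\|x_k-x_k'\|_1$. It is at most $CN^{-1/2}$ for the cost $\sum_k\alpha_k\|x_k-x_k'\|_2^2$.*

**Corollary 4.2 (Regret Is Harder than Risk).** *Let $p=1$. Under Assumptions 2.1–2.2, empirical Wasserstein DRO has expected excess worst-case risk at most $C(\mathcal G_N+N^{-1/2})$. On the models of Theorem 3.2, worst-case risk is thus learned to accuracy $O(N^{-1/2})$, whereas the minimax excess worst-case regret is $\Theta(N^{-2/(2m-1)})$.*

## 5 Conclusion and Future Work

**Theory.** For affine cross-entropy models under our assumptions, the source paper's sample exponent $\max\{2,d/p\}$ can be replaced by $\max\{2,m-\frac12\}$. For additive metrics, no smaller exponent holds uniformly in the dimension. For power-sum costs with $1<p<\infty$, the exponent is $2$.

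**Outlook.** The lower bound uses a specially constructed convex class, and it does not cover learners that may leave the class. We have not tracked how the constants depend on $m$ and $\rho$. The results are statistical and do not provide an efficient algorithm for computing $\hat f_N$.

## References

A. Agarwal and T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. *COLT*, 2022.

Anonymous. Wasserstein distributionally robust minimax regret optimization for multimodal machine learning. Manuscript under review, n.d.

J. Birrell and X. Shen. Statistical guarantees for distributionally robust optimization with optimal transport and OT-regularized divergences. arXiv:2603.27871, 2026.

J. Bourgain and J. Lindenstrauss. Distribution of points on spheres and approximation by zonotopes. *Israel J. Math.*, 1988.

E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.

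L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, and G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.

Y. Cho and I. Yang. Wasserstein distributionally robust regret minimization. *IEEE Control Systems Letters*, 2024.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.

L.-B. Fiechtner and J. Blanchet. Wasserstein distributionally robust regret optimization. arXiv:2504.10796, 2025.

R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. *Operations Research*, 2023.

A. Guntuboyina. Optimal rates of convergence for convex set estimation from support functions. *Ann. Statist.*, 2012.

S. Hundrieser, T. Staudt, and A. Munk. Empirical optimal transport between different measures adapts to lower complexity. *Ann. Inst. H. Poincaré Probab. Statist.*, 2024.

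J. Khim and P.-L. Loh. Adversarial risk bounds via function transformation. arXiv:1810.09519, 2018.

T. Le and J. Malick. Universal generalization guarantees for Wasserstein distributionally robust models. arXiv:2402.11981, 2024.

J. Lee and M. Raginsky. Minimax statistical learning with Wasserstein distances. *NeurIPS*, 2018.

Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory*, 1996.

A. Maurer. A chain rule for the expected suprema of Gaussian processes. *Theoret. Comput. Sci.*, 2016.

P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric. *Math. Program.*, 2018.

S. Nietert and D. Kuhn. Regret-optimal Wasserstein-robust linear regression. arXiv:2610.42109, 2026.

M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.

D. Yin, K. Ramchandran, and P. Bartlett. Rademacher complexity for adversarially robust generalization. *ICML*, 2019.

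L. Zhang, J. Yang, and R. Gao. A short and general duality proof for Wasserstein distributionally robust optimization. *Operations Research*, 2025.

## A Related Work

### A.1 Distributionally Robust Optimization

Lee & Raginsky (2018) bound excess worst-case risk at a fixed radius by a sup-norm entropy integral. They also point out that nominal Rademacher complexity does not see behavior outside the data support. Birrell & Shen (2026) extend such bounds to further costs. Gao (2023) and Le & Malick (2024) study when empirical robust risk certifies population risk.

Khim & Loh (2018) and Yin et al. (2019) bound the adversarial risk of multiclass linear models through coordinatewise or margin transforms. Our object is the exact envelope of a difference of two cross-entropies.

### A.2 Minimax Regret Optimization

Agarwal & Zhang (2022) analyze shifts given by reweighting. Fiechtner & Blanchet (2025) study sensitivity and computation for Wasserstein balls. They observe that a regret-optimal decision balances several worst-case distributions. Our construction enforces such a balance by symmetry.

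Nietert & Kuhn (2026) obtain optimal regret rates in the radius, and finite-sample bounds, for least squares. There, regret depends on the distribution only through second moments. To our knowledge, no earlier work gives the rates in Table 1 or the transition in the number of classes.

### A.3 Origins of the Techniques

Applying Bronshtein's theorem to transport potentials is standard in statistical optimal transport (Chizat et al., 2020). The reduction to boundary values in Appendix B.1 is related to the lower-complexity principle of Hundrieser et al. (2024). The stratified sampling step follows Bourgain & Lindenstrauss (1988) and Makovoz (1996). Maurer (2016) uses majorizing measures for composite classes.

Perturbing separated caps of a ball goes back to Dudley (1974). Guntuboyina (2012) combines it with Assouad's method for estimating convex sets. The new step in our lower bound is to realize these perturbations inside a regret problem in which the learner and the comparator share one convex class.

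## B Proofs of Section 3.1 (Basic Geometric Properties)

### B.1 Proof of Lemma 3.1 (Entropy of Regret Envelopes)

*Proof.* We use the theorem of Bronshtein (1976): for $k\ge1$, the convex functions on $[-1,1]^k$ with sup-norm and Lipschitz constant at most $A$ have sup-norm entropy at most $C(k,A)\epsilon^{-k/2}$.

**Order $p=1$.** Set
$$G(w)=\inf_{w'}\{\lambda\|w'\|_B+2|w-w'|\}.$$
This function is sublinear and $2$-Lipschitz. Since $h_y$ is $2$-Lipschitz, $\psi(y,a)=\sup_b\{h_y(b)-G(b-a)\}$. For $a\in I$ it follows that
$$\psi(y,a)=\max\Big\{\sup_{b\in I}[h_y(b)-G(b-a)],\ \sup_{b\in\partial I}[\psi(y,b)-G(b-a)]\Big\}.\tag{2}$$
Subadditivity of $G$ gives "$\ge$". For "$\le$", a segment from $a$ to $b'\notin I$ meets $\partial I$ at some $b$, and $G(b'-a)=G(b'-b)+G(b-a)$.

By (2) and homogeneity of $G$, the envelope depends in a Lipschitz way, for the sup-norm, on $G|_{\partial I}$ and $\psi|_{\mathcal Y\times\partial I}$. On each facet of $I$, both $G$ and $\psi(y,\cdot)+|\cdot|^2/2$ are bounded convex Lipschitz functions of $n-1$ variables. The entropy is therefore at most $C\epsilon^{-(n-1)/2}$.

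**Bounded displacements for $p>1$.** Put $D=\lambda^{-1/p}B$, so that the envelope is
$$\psi_D(y,a)=\sup_{r\ge0,\,w\in D}\{h_y(a+rw)-r^p\}.$$
By (1), there is a positively homogeneous function $h_y^\infty$ with $|h_y(a+rw)-rh^\infty_y(w)|\le C$ for all $a\in I$.

If $\psi_D\in\Psi_\tau$, taking $r=1$ shows that $h_y^\infty\le C$ on $D$. The expression in braces is then at most $C+Cr-r^p$. Hence the supremum may be restricted to $r\le C$.

Suppose now that $\psi_D,\psi_{D'}\in\Psi_\tau$ and
$$D\subset(1+\epsilon)D'+\epsilon\mathbb B.\tag{3}$$
Replacing $r$ by $(1+\epsilon)r$ and using the Lipschitz bound on $h_y$ gives $\psi_D\le\psi_{D'}+C\epsilon$.

**Normalization.** The case $D=\{0\}$ contributes one function. Otherwise, John's theorem gives $D=TD_0$ with $\mathbb B\subset D_0\subset\sqrt k\,\mathbb B$ in $\mathbb R^k$, where $k=\dim D\le n$. The map $T$ is injective and $\|T\|_{\rm op}\le2/\tau$.

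Take two such representations with the same $k$. Suppose that $\|T-T'\|_{\rm op}\le\epsilon/\sqrt n$, and that the support functions of $D_0$ and $D_0'$ differ by at most $\epsilon$ on the unit sphere. Then $D_0\subset(1+\epsilon)D_0'$, so (3) holds, and likewise with the roles exchanged.

The matrices contribute entropy at most $C\log(C/(\epsilon\tau))$. The support functions are convex, homogeneous and $\sqrt n$-Lipschitz. Bronshtein's theorem on the facets of a cube bounds their entropy by $C\epsilon^{-(n-1)/2}$. This proves the claim for arbitrary norms.

**Power-sum norms.** Here $D_0$ is a linear image of an $\ell_p$ ball. With $q=p/(p-1)$, its support function $F$ satisfies
$$F(\theta)^q=\int_{S^{k-1}}|\langle a,\theta\rangle|^q\,d\pi(a)$$
for a finite measure $\pi$. On the sphere, $1\le F\le\sqrt n$. Averaging over $\theta$ shows that $\pi$ has mass at most $C$. Since $F\ge1$, it suffices to cover the functions $F^q$.

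For an integer $L\ge2$, partition the sphere into at most $L$ cells of diameter at most $CL^{-1/n}$. Split $\pi$ into at most $2L$ measures, each carried by one cell and of mass at most $C/L$. Independently replace each measure by an atom of the same mass, at a point drawn from it.

The kernel is $q$-Lipschitz in each variable. For fixed $\theta$, the error is thus a sum of at most $2L$ independent centered terms, each bounded by $CL^{-1-1/n}$. Hoeffding's inequality on a $1/L$-net of the sphere gives an outcome with uniform error at most
$$CL^{-1/2-1/n}\sqrt{\log L}.$$

Round the locations to the same net and the masses to multiples of $L^{-2}$. This adds error $C/L$ and leaves at most $\exp(CL\log L)$ functions. Taking $L\asymp\epsilon^{-s'}$ with $2n/(n+2)<s'<2n/(n+1)$ completes the proof. □

### B.2 Proof of Lemma 3.2 (Stable Worst-Case Displacements)

*Proof.* By symmetry, $\nabla\ell_y(r_0u_y)=-\kappa u_y$ for some $\kappa>0$ independent of $y$. Choose $\lambda$ with $p\lambda r_0^{p-1}=\kappa$. Fix $y$ and consider
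$$L(z,w,t)=H_y(\omega,z,t)-\lambda(|z|+w)^p,\qquad w\ge0,\quad t\in[0,1],$$
with parameters $(\eta,\omega)$. Here $w=r-|z|$.

**The unperturbed problem.** Let $(\eta,\omega)=(0,0)$. The tangent inequalities for $\ell_y$ at $r_0u_y$ and for $r^p$ at $r_0$ give
$$L\le\ell_y(0)-\ell_y(r_0u_y)-\lambda r_0^p-\kappa\big(|z|+w-t\langle u_y,z^2\rangle\big).$$
The last bracket is nonnegative, and $\ell_y$ is strictly convex. So the unique maximizer is $(z^0,0,1)$, where $z^0=(0,r_0u_y)$. At this point,
$$\nabla_zL=0,\qquad\partial_wL=-\kappa<0,\qquad\partial_tL=\kappa r_0>0,\qquad\nabla_z^2L\prec0.\tag{4}$$
For the last assertion, the Hessians of $\lambda|z|^p$ and $\ell_y(z^2)$ are positive semidefinite. The kernel of the first lies in the span of $z^0$, and the second is positive on $z^0$.

**Perturbation.** For small $(\eta,\omega)$, the implicit function theorem gives a smooth solution $z_y$ of $\nabla_zL(z,0,1)=0$ near $z^0$. We check (b) on three regions, uniformly for small parameters.

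- On a fixed small product neighborhood of $(z^0,0,1)$, the strict inequalities in (4) persist. Integrating first in $w$ and $t$, and then in $z$, gives (b).
- For $\eta\le\lambda/3$ and $|\omega|\le1$, (1) gives
$$L\le\ell_y(v)+\sqrt2\eta|z|-\lambda(|z|+w)^p\le C-\tfrac\lambda2(|z|+w).$$
This gives (b) outside a fixed compact set.
- On the remaining compact region, the unperturbed function lies a fixed amount below its maximum. Continuity preserves half of this gap, which gives (b) for a small enough $c_0$.

**Invertibility.** Now fix a small $\eta>0$ that works for all labels. We have $H_y(\omega,z,1)=h_y(A\omega+Tz)$, where
$$A(v,\xi)=(v,v+\xi),\qquad Tz=(\eta z^1,\eta z^1+z^2).$$
The mixed derivative $\partial_\omega\nabla_zL=T^\top(\nabla^2h_y)A$ is invertible by (1). Hence $z_y$ is a diffeomorphism on a small enough ball $U$.

Finally, with $a=v+\eta z^1$, stationarity in $z^1$ reads
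$$\eta\big[\nabla\ell_y(a)-\nabla\ell_y(a+\xi+z^2)\big]=p\lambda|z|^{p-2}z^1 .$$
For small $U$ we have $\xi+z^2\neq0$. Since $\nabla\ell_y$ is injective, $z^1\ne0$. □

## C Proofs of Section 3.2 (Statistical Properties)

### C.1 Proof of Theorem 3.1 (Dimension-Free Guarantee)

*Proof.* The first inequality follows from the optimality of $\hat f_N$. For the second, take $s$ from Lemma 3.1 and put $\nu=\min\{1/2,1/s\}$. Note that $s\ne2$. We may assume $N\ge3$.

**Reduction to bounded envelopes.** For $V=(f,f')$ with body $B$, write
$$g_{V,\lambda}(x,y)=\psi_{B,\lambda}(y,V(x)),\qquad J_\mu(V,\lambda)=\lambda\rho^p+\mathbb E_\mu g_{V,\lambda},\qquad J_\mu^*(V)=\inf_\lambda J_\mu(V,\lambda).$$
Proposition 2.1 gives $\phi_\mu(f)=\sup_{f'}J_\mu^*(f,f')$.

The loss difference is bounded by $3$ on $\mathcal X$ and is $3$-Lipschitz. For $\mu$ on $\mathcal X\times\mathcal Y$, it follows that $J^*_\mu\le3+3\rho$ and $0\le\phi_\mu\le3+3\rho$. Events of probability $C/N$ can therefore be discarded. In particular, we may assume that every empirical label frequency is at least $1/(4m+4)$.

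Envelopes are nonincreasing in $\lambda$. So for each $V$ and $\mu\in\{P,\hat P_N\}$ there is $\lambda_\mu\ge1/N$ with
$$J_\mu(V,\lambda_\mu)\le J^*_\mu(V)+2\rho^p/N.$$
On $\mathcal X\times\mathcal Y$ we have $g_{V,\lambda_\mu}\ge-3$, and its $\mu$-mean is at most $C$. Its conditional mean given each label is therefore at most $C$. The envelope is $2$-Lipschitz, so it is bounded on $\mathcal Y\times I$ by a constant $R(m,p,\rho)$. This fixes $R$.

Let $\mathcal H^+$ consist of the $g_{V,\lambda}$ with $\lambda\ge1/N$ whose envelopes are bounded by $R$. Then $g_{V,\lambda_\mu}\in\mathcal H^+$, and
$$|J_P^*(V)-J^*_{\hat P_N}(V)|\le\max_{\mu\in\{P,\hat P_N\}}|(P-\hat P_N)g_{V,\lambda_\mu}|+2\rho^p/N.\tag{5}$$

**Chaining.** Condition on the sample, and let $\|\cdot\|_N$ be the empirical $L_2$ norm. The majorizing measure theorem (Talagrand, 2014, Chapter 2) states that a bounded Euclidean set $T$ has subsets $T_j$ of size at most $2^{2^j}$ with
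$$\sup_{t\in T}\sum_{j\ge0}2^{j/2}\operatorname{dist}(t,T_j)\le C\,\mathbb E\sup_{t\in T}\langle g,t\rangle,$$
where $g$ is standard Gaussian. It yields sets $\mathcal V_j\subset\mathcal F^2$ of these sizes with
$$\sup_V\sum_j2^{j/2}\operatorname{dist}_N(V,\mathcal V_j)\le C\sqrt N\,\mathcal G_N .$$

Let $\mathcal H\subset\mathcal H^+$. Suppose that $\Psi^j$ are sets of envelopes bounded by $R$, with $\log|\Psi^j|\le C2^j$. Suppose also that each $g_{V,\lambda}\in\mathcal H$ is within $d_j$, in $\|\cdot\|_N$, of $\psi(y,V(x))$ for some $\psi\in\Psi^j$.

The compositions of $\Psi^j$ with $\mathcal V_j$ number at most $\exp(C2^j)$. They approximate $g_{V,\lambda}$ within $d_j+2\operatorname{dist}_N(V,\mathcal V_j)$. Chain through these sets while $2^j\le N$, and bound the remainder by Cauchy–Schwarz. For Rademacher signs $\varepsilon_i$, this gives
$$\mathbb E_\varepsilon\sup_{g\in\mathcal H}\Big|\frac1N\sum_i\varepsilon_ig(X_i,Y_i)\Big|\le C\mathcal G_N+\frac C{\sqrt N}\Big(1+\sum_{2^j\le N}2^{j/2}d_j\Big).\tag{6}$$
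Put $\epsilon_j=2^{-j/s}$. If $d_j\le C\epsilon_j$ for all $j$, the right side is at most $C(\mathcal G_N+N^{-\nu})$.

**A preliminary bound.** For $\mathcal H^+$, use an $\epsilon_j$-net of $\Psi_{1/N}$ when $2^j\ge\log N$. For smaller $j$, use a single envelope and $d_j=2R$. Lemma 3.1, (6), symmetrization and McDiarmid's inequality show that, with probability at least $1-1/N$,
$$\sup_{\mathcal H^+}|(P-\hat P_N)g|\le\Delta:=C\big(\mathcal G_N+N^{-\nu}+\sqrt{\log N/N}\big).\tag{7}$$
We take $\Delta\ge2\rho^p/N$. If $\mathcal G_N+N^{-\nu}\ge\sqrt{\log N/N}$, then (5) proves the theorem. Otherwise $\Delta\le CN^{-1/4}$, and we continue.

**Removing the logarithm.** Define the deterministic class
$$\mathcal H=\{g_{V,\lambda}\in\mathcal H^+:J_P(V,\lambda)\le J_P^*(V)+4\Delta\}.$$
Work on the event where (7) and the bound on label frequencies hold. By (5), $|J^*_P-J^*_{\hat P_N}|\le2\Delta$. Hence both functions in (5) belong to $\mathcal H$. Moreover, every member of $\mathcal H$ satisfies $J_{\hat P_N}(V,\lambda)\le J^*_{\hat P_N}(V)+7\Delta$.

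For such a member and $\lambda<\tau\le1$, the envelope at $\tau$ lies in $\Psi_\tau$, and $0\le g_{V,\lambda}-g_{V,\tau}\le2R$. Since $\tau>1/N$,
$$\|g_{V,\lambda}-g_{V,\tau}\|_N^2\le2R\,\hat P_N(g_{V,\lambda}-g_{V,\tau})\le2R(7\Delta+\tau\rho^p)\le C\tau^{1/4}.$$

Take $\Psi^j$ to be an $\epsilon_j$-net of $\Psi_{\tau_j}$, with $\tau_j=\epsilon_j^8$. Lemma 3.1 gives $\log|\Psi^j|\le C2^j$, and the last display gives $d_j\le C\epsilon_j$. So (6) is at most $C(\mathcal G_N+N^{-\nu})$ on this event, and its left side is at most $R$ elsewhere. Symmetrization for $\mathcal H$ and (5) finish the proof. □

### C.2 Proof of Theorem 3.2 (Lower Bound from Four Classes On)

*Proof.* Take the objects of Lemma 3.2 and put $M=2N$. Write $e_y(\omega)=z_y(\omega)/|z_y(\omega)|$. The *mirror* of $\omega=(v,\xi)$ is $\bar\omega=(v,-\xi)$. A *sign change* is one of the four maps $(z^1,z^2)\mapsto(\pm z^1,\pm z^2)$.

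**Separated directions.** The map $e_0:U\to S^{2m-1}$ is a submersion, so its differential has a one-dimensional kernel. Since $m\ge2$, there are arbitrarily small $\omega^*=(0,\xi)$ with $e_0(\omega^*)\ne e_0(\bar\omega^*)$.

By Lemma 3.2(a), both blocks of $e_0(0)$ are nonzero, so its four sign images are distinct. Also, $e_y(\omega)$ is within $1/5$ of $(0,u_y)$, and $|u_0\pm u_y|\ge1$ for $y\ge1$. Hence a small $\omega^*$ as above has an open neighborhood $U^*$ such that $e_0(U^*)$ is at positive distance from:

- its own three nontrivial sign images;
- all sign images of $e_0(\bar\omega)$, for $\omega\in U^*$;
- all sign images of $e_y(0)$, for $y\ge1$.

The set $e_0(U^*)$ is open in $S^{2m-1}$. Choose $2M$ points of $U^*$ whose images are separated by
$$\delta=c_1M^{-1/(2m-1)},$$
where $c_1\le1$ is a small constant, below the positive distance just found.

Sort these points by $W(\omega)=|z_0(\omega)|^p+|z_0(\bar\omega)|^p$ and group consecutive ones into pairs $\omega_{j,-},\omega_{j,+}$. The sorting gives
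$$\sum_{j=1}^M|W(\omega_{j,+})-W(\omega_{j,-})|\le C.\tag{8}$$

We use $4M+m$ labeled *atoms*. The points $\omega_{j,\pm}$, called *primary*, have label $0$. Their mirrors also have label $0$. Each label $y\ge1$ has one atom at the origin.

For an atom $i$ with position $\omega_i=(v_i,\xi_i)$ and label $y_i$, write $z_i=z_{y_i}(\omega_i)$ and $e_i=z_i/|z_i|$. From now on, subscripts on $z$ and $e$ refer to atoms. Sign changes $S$ are isometric involutions, so
$$|Se_k-e_i|\ge\delta\quad\text{whenever $i$ or $k$ is primary and }(k,S)\ne(i,\mathrm{id}).\tag{9}$$

**The distributions.** A feature vector consists of one modality $\omega\in E^2$ and two scalar modalities $x_k^+,x_k^-$ for each atom $k$. The norm is
$$\|x\|=\alpha\|\omega\|_1+\sum_k(|x_k^+|+|x_k^-|),$$
where the constant $\alpha\ge1$ is chosen below. Let $\mathcal X$ consist of the atoms' positions, with all scalar modalities equal to zero.

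For $\sigma\in\{\pm1\}^M$, the law $P_\sigma$ draws a uniform label. If $y\ge1$, it returns that label's atom. If $y=0$, it draws $j$ uniformly and returns $\omega_{j,\sigma_j}$ or its mirror with equal probability.

Let $b_\sigma=\sum_iP_\sigma(i)|z_i|^p$, and define $\beta$ by $(\beta\rho)^p=\max_\sigma b_\sigma$. Lemma 3.2(a) and (8) give
$$\tfrac15\le\beta\le\tfrac13,\qquad0\le(\beta\rho)^p-b_\sigma\le C/M.\tag{10}$$

**The model class.** Let $\gamma=c_2\delta^2$, where the constant $c_2\le1$ is chosen below. For $\theta\in\mathbb R^M$, set $\theta[k]=\pm\theta_j$ if $k$ is the primary atom $(j,\pm)$, and $\theta[k]=0$ otherwise. The class $\mathcal F$ consists of the maps
$$f_{t,\theta}(x)=v+t\xi+\beta\sum_k\sum_\pm x_k^\pm\big(\eta e_k^1\pm te_k^2+\gamma\theta[k]u_0\big),\qquad|t|+\|\theta\|_\infty\le1 .$$

This class is compact and convex. The coefficient of each scalar modality has length at most $3\beta\le1$, so Assumption 2.1 holds. On $\mathcal X$ we have $f_{t,\theta}=v+t\xi$ with $|\xi|\le1$. This proves (i) and $\mathcal G_N\le N^{-1/2}$.

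Put
$$a_i=v_i+\eta z_i^1,\qquad H_i=H_{y_i}(\omega_i,z_i,1),\qquad\kappa_i=-|z_i|\langle\nabla\ell_{y_i}(a_i),u_0\rangle .$$
The quantity $\langle\nabla\ell_0(a),u_0\rangle$ is a positive multiple of $\operatorname{softmax}_0(a)-1<0$, and the $a_i$ are bounded. Hence $\kappa_i\ge c$ for every primary atom. Define
$$\Lambda_\sigma(\theta)=\sum_iP_\sigma(i)\big(H_i-\gamma\kappa_i\theta[i]\big).$$
We will show that
$$\phi_{P_\sigma}(f_{t,\theta})\ge\Lambda_\sigma(\theta),\qquad\phi_{P_\sigma}(f_{0,\theta})\le\Lambda_\sigma(\theta)+C(\gamma^2+1/M).\tag{11}$$

**The lower estimate in (11).** Let $\iota$ be the isometry that negates $\xi$ and exchanges $x_k^+$ with $x_k^-$ for all $k$. It preserves $P_\sigma$, and $f_{t,\theta}\circ\iota=f_{-t,\theta}$. Since $\phi_{P_\sigma}$ is convex,
$$\phi_{P_\sigma}(f_{t,\theta})=\phi_{P_\sigma}(f_{-t,\theta})\ge\phi_{P_\sigma}(f_{0,\theta}).$$

Move each atom $i$ by setting $x_i^+=|z_i|/\beta$. By (10), the resulting law lies in $\mathcal U_\rho(P_\sigma)$. At the moved atom, $f_{0,\theta}$ outputs $a_i+\gamma\theta[i]|z_i|u_0$, and the comparator $f_{1,0}$ outputs $a_i+\xi_i+z_i^2$. By convexity of the loss, their loss difference is at least $H_i-\gamma\kappa_i\theta[i]$. Averaging proves the estimate.

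**The upper estimate in (11).** We must control every comparator $f_{t,\vartheta}$ and every perturbation. By the symmetry $\iota$, we may assume $t\ge0$. In this step, constants do not depend on $\alpha$ or $c_2$.

Move atom $i$ to an arbitrary point $x$. Let $\Delta\omega$ be the change in its first modality, and let $r$ be $\beta$ times the distance moved. For each nonzero scalar coordinate $l=(k,\pm)$ of $x$, put
$$\mu_l=\beta|x_l|,\qquad\hat e_l=\operatorname{sign}(x_l)(e_k^1,\pm e_k^2),\qquad\hat\theta_l=\operatorname{sign}(x_l)\theta[k].$$
Define
$$z=\sum_l\mu_l\hat e_l,\qquad\Theta=\sum_l\mu_l\hat\theta_l,\qquad w=r-|z|,\qquad\zeta=|z-z_i|.$$
Since $r=\alpha\beta\|\Delta\omega\|_1+\sum_l\mu_l$ and $\sum_l\mu_l\ge|z|$,
$$\alpha\beta\|\Delta\omega\|_1\le w,\qquad\Big|\sum_l\mu_l-|z_i|\Big|\le w+\zeta,\qquad r\le|z_i|+w+\zeta.\tag{12}$$

If $\hat\theta_l\ne\theta[i]$, then (9) gives $|\hat e_l-e_i|\ge\delta$. Consequently, for every $l$,
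$$|\hat\theta_l-\theta[i]|\le4\delta^{-2}(1-\langle\hat e_l,e_i\rangle).$$
We also have
$$|z|-\langle z,e_i\rangle\le\min\{2\zeta,\ \zeta^2/(2|z_i|)\}\le C\chi(\zeta).$$
Summing the first of these inequalities with weights $\mu_l$ and using (12) yields
$$\big|\Theta-\theta[i]|z_i|\big|\le C\delta^{-2}\big(w+\chi(\zeta)\big)+\zeta.\tag{13}$$

Up to errors of length at most $\|\Delta\omega\|_1$, the two outputs at $x$ are
$$f_{0,\theta}:\ v_i+\eta z^1+\gamma\Theta u_0,\qquad f_{t,\vartheta}:\ v_i+\eta z^1+t(\xi_i+z^2)+\gamma\Theta'u_0 .$$
Here $|\Theta'|\le(1-t)r$, because $\|\vartheta\|_\infty\le1-t$. The loss has a $1$-Lipschitz gradient, so
$$\ell_{y_i}(v_i+\eta z^1+\gamma\theta[i]|z_i|u_0)-\ell_{y_i}(v_i+\eta z^1)\le-\gamma\kappa_i\theta[i]+C\gamma\zeta+C\gamma^2 .$$

Let $D=\ell_{y_i}(f_{0,\theta}(x))-\ell_{y_i}(f_{t,\vartheta}(x))$. The last inequality, (12), (13) and the Lipschitz bound on the loss give
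$$D\le H_{y_i}(\omega_i,z,t)-\gamma\kappa_i\theta[i]+C(\alpha^{-1}+c_2)\big[w+\chi(\zeta)+1-t\big]+C\gamma\zeta+C\gamma^2 .$$

Choose $\alpha$ large and $c_2$ small so that $C(\alpha^{-1}+c_2)\le c_0/2$. Then $C\gamma\le c_0/2$, and hence $C\gamma\zeta\le\frac{c_0}2\chi(\zeta)+C'\gamma^2$. Lemma 3.2(b) now absorbs all errors except $O(\gamma^2)$:
$$D-\lambda r^p\le H_i-\lambda|z_i|^p-\gamma\kappa_i\theta[i]+C\gamma^2 .$$
Every admissible coupling has $\mathbb E\,r^p\le(\beta\rho)^p$. Integrating and using (10) proves the upper estimate.

**The learner must guess.** Compare any $f_{t,\theta}$ with $f_{0,\sigma}\in\mathcal F$. By (11),
$$\mathcal E_{P_\sigma}(f_{t,\theta})\ge\frac{c\gamma}M\sum_{j=1}^M(1-\sigma_j\theta_j)-C(\gamma^2+1/M).\tag{14}$$

Draw $\sigma$ uniformly, and let $\theta$ be the parameter of the learner's output. Each index $j$ is absent from the sample with probability at least $1-N/M=1/2$. Given that event, $\sigma_j$ is uniform and independent of $\theta_j$. Each summand in (14) is nonnegative, so its expectation is at least $1/2$.

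The average excess regret is therefore at least $c\gamma-C(\gamma^2+1/N)$. Since $\gamma\asymp N^{-2/(2m-1)}$, this proves (ii) for $N\ge N_0$.

For Remark 3.1, confine shifts to $\{\|x\|\le\alpha\sqrt{2m}+2\rho\}$. This ball is invariant under $\iota$ and contains the moved atoms used in the lower estimate. Both estimates in (11) remain valid. □

### C.3 Proof of Theorem 3.3 (Minimax Rates)

*Proof.* Given Theorems 3.1 and 3.2, it remains to prove a lower bound of order $N^{-1/2}$ for every $m$ and both kinds of norm. This is a standard hypercube argument.

Put $M=2N$ and $\gamma=M^{-1/2}$. Let $\mathcal X$ consist of $0$ and the signed coordinate vectors of $\mathbb R^M$, and let
$$f_\theta(x)=\gamma\langle\theta,x\rangle u_0,\qquad\theta\in[-1,1]^M .$$
If coordinate $j$ occurs $N_j$ times in a sample, the Gaussian average is at most $\gamma N^{-1}\sum_j\sqrt{N_j}\le N^{-1/2}$.

Make each coordinate a modality. Choose the weights so large that every $f_\theta$ is $\gamma^2$-Lipschitz. Then a shift changes any risk by at most $C\gamma^2$.

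Under $P_\sigma$, the label is uniform and $x=0$ when $y\ge1$. When $y=0$, the feature is $\sigma_j$ times the $j$-th coordinate vector, with $j$ uniform. Expanding $\ell_0$ at zero gives (14) with this value of $\gamma$. The same guessing argument yields $c\gamma-C/N\ge c'N^{-1/2}$ for $N\ge N_0$. □

## D Proofs of Section 4 (Applications)

### D.1 Proof of Corollary 4.1 (Weighted Late Fusion)

*Proof.* We have $|f(x)|\le\sum_k\alpha_k|x_k|$. This is at most either transport norm of $x$, and at most one on $\mathcal X$. So Assumption 2.1 holds. For any sample,
$$\mathbb E\sup_f\frac1N\sum_i\langle g_i,f(x^i)\rangle=\frac1N\sum_k\alpha_k\,\mathbb E\Big\|\sum_ig_i(x_k^i)^\top\Big\|_{\rm F}\le\sqrt{m/N}.$$
Theorem 3.1 now applies. □

### D.2 Proof of Corollary 4.2 (Regret Is Harder than Risk)

*Proof.* For $p=1$, the envelope of a convex Lipschitz function is the function itself when $\lambda$ is at least its Lipschitz constant. Otherwise the envelope is infinite. If $\mu$ charges every label, Proposition 2.1 thus gives the known identity (Mohajerin Esfahani & Kuhn, 2018)
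$$\sup_{Q\in\mathcal U_\rho(\mu)}R_Q(f)=R_\mu(f)+\rho\max_y\operatorname{Lip}(\ell_y\circ f).$$

The penalty does not depend on $\mu$. With probability at least $1-C/N$, every label appears in the sample, and the excess worst-case risk is then at most $2\sup_{\mathcal F}|R_P-R_{\hat P_N}|$. On the remaining event it is at most $C$.

Symmetrization and the argument for (6), with the single Lipschitz function $\ell_y(v)$ in place of the envelopes, bound the expected supremum by $C(\mathcal G_N+N^{-1/2})$. The assertion about regret follows from Theorems 3.1 and 3.2. □
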